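# The Integrality Number of Two-Stage Assignment Problems with Bounded Rescheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The integrality number of an integer program is the least number of integrality constraints that must be added to its linear relaxation to recover the integer hull. Hupp, Kapolke, Liers, Martin and Weismantel studied such reformulations for a two-stage $b$-matching model. In it, each of $n$ aircraft is assigned to one of at most $\ell$ consecutive time windows and may be moved by at most $d$ windows in each of $N$ scenarios. For unit capacities and $N=1$, they obtained an exact reformulation with up to $n\ell$ integrality constraints. We show that, for arbitrary capacities and every $N$,
$$O\Big(nN\Big(\log(d+2)+\frac{\log\ell}{\log(N+1)}\Big)\Big)$$
constraints suffice. When $N\to\infty$ and $d+2=\ell^{o(1)}$, this is of smaller order than the logarithmic encoding. For $\ell\ge 2d+3$, the bound is optimal in the worst case over all models that limit rescheduling by two linear inequalities per aircraft and scenario. For the particular coefficients of Hupp et al., we prove optimality when $N$ is bounded or $\max\{N,d\}\ge\ell^{\varepsilon}$ for a fixed $\varepsilon>0$. We also determine all matrices that can be appended to the incidence matrix of a 3-connected bipartite graph without destroying total unimodularity.

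*Keywords:* mixed-integer reformulation, integrality number, total unimodularity, $b$-matching, two-stage optimization, multicolored sum-free sets

## 1. Introduction

An integer program often declares many more variables integral than its structure requires. Let $\mathcal P\subseteq\mathbb R^m$ be a polytope. We call a matrix $W\in\mathbb Z^{k\times m}$ *exact* for $\mathcal P$ if
$$\operatorname{conv}(\mathcal P\cap\mathbb Z^m)=\operatorname{conv}\{v\in\mathcal P: Wv\in\mathbb Z^k\}.$$
An exact matrix turns the integer program into a mixed-integer program with the same linear constraints and only $k$ integrality constraints.

Bader et al. [1] construct exact matrices from affine decompositions of the constraint matrix into totally unimodular (TU) parts. Paat et al. [2] call the least possible $k$ the *integrality number*, which we denote by $\iota(\mathcal P)$, and bound it in terms of subdeterminants. Lower bounds for formulations that may also change the linear constraints are given by Cevallos et al. [3]. Here the linear constraints always stay fixed.

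Hupp et al. [4] apply this approach to runway planning. Aircraft are first assigned to time windows of limited capacity and are then reassigned in each of $N$ scenarios. In their most realistic model, called *classic RunOPT*, each aircraft has its own resource constraint that limits how far it is moved. Their Theorem 3.2 states that the differences between first-stage and second-stage variables form an exact matrix, provided that all capacities equal one and $N=1$. With $n$ aircraft that have $\ell$ windows each, this matrix has $n\ell$ rows.

A general-purpose alternative is the logarithmic encoding of each assignment, see Vielma and Nemhauser [5]. It works for all capacities and uses $n(N+1)\lceil\log\ell\rceil$ rows. All logarithms in this paper are to base two.

Our main contribution is to determine how many integrality constraints are needed. Suppose that the windows of each aircraft lie in a range of $\ell\ge2d+3$ consecutive windows. Suppose also that, for each aircraft and scenario, one linear inequality forbids postponements by more than $d$ windows and another forbids advances by more than $d$ windows. Theorem 3.1 shows that the worst-case integrality number is
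$$\Theta\Big(nN\Big(\log(d+2)+\frac{\log\ell}{\log(N+1)}\Big)\Big). \tag{1}$$
The upper bound covers the classic model and removes both restrictions of [4, Theorem 3.2]. It improves on the logarithmic encoding by a factor of order $\min\{\log(N+1),\log\ell/\log(d+2)\}$. The saving comes from integrality constraints that are shared by many scenarios. For the classic coefficients, our lower bounds match (1) in the ranges given in Corollary 3.7; the remaining range is left open.

We also strengthen the other theorem of [4], which gives sufficient conditions for rows that can be appended to a bipartite incidence matrix while keeping it TU. We give wider sufficient conditions and prove that they are necessary for every 3-connected graph.

Section 2 contains this characterization. Section 3 introduces the two-stage model and states the main theorem. In Section 3.1, the matrix of [4] is shown to be exact for all capacities and all $N$. Section 3.2 constructs the smaller reformulations, and Section 3.3 proves the lower bounds.

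## 2. Totally Unimodular Extensions of Bipartite Incidence Matrices

Let $G=(V,E)$ be a simple bipartite graph with sides $I$ and $J$, and let $B$ be its node-edge incidence matrix. The affine TU decompositions in [4] lead to the question of which matrices $S$ make $\binom BS$ totally unimodular.

Truemper [6] studies a related question for flow problems. For complete bipartite graphs and $0/1$ rows, Budish et al. [7] show that the row supports must split into two laminar families. Grappe and Nicolas-Thouvenin [8] give a graph-theoretic criterion for appending a single row to the incidence matrix of a digraph. Van der Hulst and Walter [9] describe when a new row keeps a matrix graphic. We allow any number of rows with arbitrary signs, and we do not assume that the result is graphic.

Let $\delta(v)$ be the set of edges at $v$, and let $\chi$ denote incidence vectors. For $X\subseteq V$, the *cut row* $\gamma^X$ has the entries
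$$\gamma^X_{ij}=\chi^X(i)-\chi^X(j),\qquad (i,j)\in E,\ i\in I,\ j\in J.$$
A family of sets is *laminar* if any two members are disjoint or nested. A family of subsets of $V$ is *cross-free* if any two members are disjoint, are nested, or together cover $V$.

We call $S$ *tree-structured* if there are laminar families $\mathcal F_v$ of subsets of $\delta(v)$, $v\in V$, and a cross-free family $\mathcal X$ of subsets of $V$, such that each row of $S$ equals $\pm\chi^F$ with $F$ in some $\mathcal F_v$, or $\pm\gamma^X$ with $X\in\mathcal X$.

**Theorem 2.1.** *Let $B$ be the incidence matrix of a simple bipartite graph $G$.*

*a) If $S$ is tree-structured, then $\binom BS$ is totally unimodular.*

*b) If $G$ is 3-connected and $\binom BS$ is totally unimodular, then $S$ is tree-structured.*

Part a) follows from the tree representation of Edmonds and Giles [10]. It contains [4, Theorem 2.1]: after multiplying suitable rows and columns by $-1$, that theorem is the case in which each family consists of disjoint sets and each $X$ lies in $I$ or in $J$. The new statement is b). In an arbitrary bipartite graph, it applies to the restriction of $S$ to every 3-connected subgraph.

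For the proof, let $Q$ be a path or a cycle with a direction of traversal. A cycle starts and ends at a specified node. Nodes other than the start and the end are *inner* nodes. For a row $\sigma$, the *value* $\sigma(Q)$ is the sum of $\sigma_e$ over the edges traversed from $I$ to $J$, minus the sum over the edges traversed from $J$ to $I$.

**Lemma 2.2.** *Let $\binom BS$ be TU, and let $\sigma,\tau$ be two rows of $S$.*

*a) For every path or cycle $Q$, we have $\sigma(Q)\in\{0,\pm1\}$.*

*b) Let $Q_1,Q_2$ be edge-disjoint paths or cycles such that no inner node of one lies on the other. Then $\sigma(Q_1)\tau(Q_2)-\sigma(Q_2)\tau(Q_1)\in\{0,\pm1\}$.*

*Proof.* For a), take the square submatrix formed by the columns of $Q$, the rows of its inner nodes, and $\sigma$. Replace the column of the first edge by the signed sum of all columns. The new column vanishes on the node rows and has the entry $\sigma(Q)$ in the last row. On the node rows, the other columns form a triangular matrix with unit diagonal. Hence the determinant is $\pm\sigma(Q)$.

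For b), use the columns and inner nodes of both $Q_1$ and $Q_2$, together with the rows $\sigma,\tau$. The same operation on each of $Q_1,Q_2$ reduces the determinant, up to sign, to the stated expression. □

*Proof of Theorem 2.1.* a) Since $\gamma^{V\setminus X}=-\gamma^X$, we may assume that all members of $\mathcal X$ avoid one fixed node. Then $\mathcal X$ is laminar. On the ground set $H=\{(v,e):e\in\delta(v)\}$, the sets
$$\{v\}\times F\quad(v\in V,\ F\in\mathcal F_v\cup\{\delta(v)\}),\qquad \{(v,e)\in H:v\in X\}\quad(X\in\mathcal X),$$
together with $H$, form a laminar family. Associate with a member $Y$ the row whose entry in column $e=(i,j)$ is $\chi^Y(i,e)-\chi^Y(j,e)$. Up to sign, all rows of $\binom BS$ arise in this way. In the inclusion tree of the family, column $e$ is the signed incidence vector of the path between the smallest members containing $(i,e)$ and $(j,e)$. Thus the nonzero rows form a network matrix, which is TU [11, Section 19.3].

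b) *Single rows.* Let $\sigma$ be a row of $S$. Suppose first that all cycles have value zero. Then $\sigma_{ij}=p(i)-p(j)$ for some $p:V\to\mathbb Z$. By Lemma 2.2 a), any two values of $p$ differ by at most one, so $\sigma$ is a cut row.

Otherwise, call the edges with $\sigma_e\ne0$ *arcs*, and orient them so that forward traversal contributes $+1$. No path has value $\pm2$. In particular, no node is both a head and a tail.

Let $C$ be a shortest cycle of nonzero value. It has no chord, because a chord would split it into two shorter cycles whose values add up to $\sigma(C)$. As $\sigma(C)=\pm1$, the number of arcs on $C$ is odd. If it were at least three, two cyclically consecutive arcs would point the same way and give a path of value $\pm2$. Hence $C$ has exactly one arc, say from $t$ to $h$.

We claim that every arc meets $\{t,h\}$. If not, choose a shortest path $Q$ in the connected graph $G-\{t,h\}$ from a node $u$ of $C$ to an end of an arc $f$ of $G-\{t,h\}$, minimizing over $u$ and $f$. Then $Q$ contains no arc and meets $C$ only in $u$. By minimality, and since $C$ has no chord, the other end of $f$ lies neither on $Q$ nor on $C$. Thus $Q$ followed by $f$ is a path of value $\pm1$. The two paths along $C$ that begin with $t,h$ and with $h,t$ and end in $u$ have values $+1$ and $-1$. Prepending one of them gives a path of value $\pm2$, a contradiction.

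Every arc therefore has tail $t$ or head $h$. Suppose there were arcs $t\to h'$ and $t'\to h$ with $h'\ne h$ and $t'\ne t$. Joining $h'$ to $t'$ in $G-\{t,h\}$ would give a path of value $2$. So all arcs leave $t$, or all arcs enter $h$. Consequently, $\sigma=\pm\chi^F$ with $F\subseteq\delta(v)$ for some $v$.

Collect the sets obtained from the rows of $S$ in families $\mathcal F_v$ and $\mathcal X$.

*The families $\mathcal F_v$ are laminar.* Suppose that $F,F'\in\mathcal F_v$ admit edges $e_1\in F\cap F'$, $e_2\in F\setminus F'$ and $e_3\in F'\setminus F$. Let $Q_1$ be the edge $e_1$, traversed from $v$ to its other end $u$. Since $G-\{v,u\}$ is connected, some cycle $Q_2$ leaves $v$ through $e_2$, returns through $e_3$ and avoids $u$. Up to sign, the rows $(\chi^F,\chi^{F'})$ take the values $(1,1)$ on $Q_1$ and $(1,-1)$ on $Q_2$. This contradicts Lemma 2.2 b).

*The family $\mathcal X$ is cross-free.* Suppose that, for $X,Y\in\mathcal X$, the sets
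$$V_1=X\cap Y,\quad V_2=X\setminus Y,\quad V_3=V\setminus(X\cup Y),\quad V_4=Y\setminus X$$
are all nonempty. The rows $(\gamma^X,\gamma^Y)$ take the values $(1,1)$ on a $V_1$–$V_3$ path and $(1,-1)$ on a $V_2$–$V_4$ path. It suffices to find two such paths that are node-disjoint.

If an edge joins $V_1$ and $V_3$, use this edge and connect $V_2$ to $V_4$ avoiding its ends. Otherwise, take $a\in V_1$, $a'\in V_3$ and three internally disjoint $a$–$a'$ paths, with inner node sets $Z_1,Z_2,Z_3$. Each $Z_r$ meets $V_2\cup V_4$. For $q\in\{2,4\}$, let $U_q$ be the union of $V_q$ and all $Z_r$ that meet $V_q$. A shortest $U_2$–$U_4$ path in $G-\{a,a'\}$, possibly a single node, has no inner node in any $Z_r$. Together with the at most two sets $Z_r$ containing its ends, it forms a connected subgraph that meets both $V_2$ and $V_4$. This subgraph avoids one of the three $a$–$a'$ paths. □

Part b) fails for 2-connected graphs. On the cycle with nodes $1,2,3,4$, append $\gamma^{\{1,2\}}$ and $\gamma^{\{2,3\}}$. These rows are not tree-structured. However, after negating the columns of two opposite edges, every row of $\binom BS$ has one entry $+1$ and one entry $-1$, so the matrix is TU.

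## 3. Two-Stage $b$-Matching with Bounded Rescheduling

Let $I$ be a set of $n$ aircraft and $J$ a set of consecutively numbered time windows. The set $E_0\subseteq I\times J$ lists the feasible first-stage assignments, and $E_1,\dots,E_N$ list those of the scenarios. There is a variable $y^s_{ij}$ for each $(i,j)\in E_s$, and we put $y^s_{ij}=0$ otherwise. We write $x=y^0$, $y^s_i=(y^s_{ij})_{j\in J}$ and $y^s_i(Z)=\sum_{j\in Z}y^s_{ij}$. The unit vector of window $j$ is $\mathbf e_j$. For integral capacities $b^s_j$, the assignment constraints are
$$y^s_i(J)=1,\qquad \sum_{i\in I}y^s_{ij}\le b^s_j,\qquad y^s\ge0\qquad(i\in I,\ j\in J,\ s=0,\dots,N). \tag{2}$$

An *instance* consists of (2) and, for each $i\in I$ and $s\ge1$, two linear resource inequalities in $(x_i,y^s_i)$. Let $\mathcal P$ be the polytope that they define. The *classic* instances of [4] use
$$\pm\sum_{j\in J}j\,(y^s_{ij}-x_{ij})\le d^s_i. \tag{3}$$
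We measure an instance by two integer parameters.

- It has *span* $\ell$ if, for each aircraft, the windows that are feasible in at least one of $E_0,\dots,E_N$ lie among $\ell$ consecutive integers. The choice $\ell=|J|$ is always possible.
- It has *reach* $d$ if, for all $(i,j)\in E_0$ and $(i,h)\in E_s$ with $s\ge1$, the pair $(x_i,y^s_i)=(\mathbf e_j,\mathbf e_h)$ violates the first inequality whenever $h>j+d$, and the second whenever $h<j-d$.

A classic instance with all $d^s_i\le d$ has reach $d$. Let $\iota(n,N,\ell,d)$ be the largest integrality number of an instance with $n$ aircraft, $N$ scenarios, span $\ell$ and reach $d$.

**Theorem 3.1.** *Let $n,N\ge1$, $d\ge0$ and $\ell\ge2d+3$, and put*
$$\Phi=nN\Big(\log(d+2)+\frac{\log\ell}{\log(N+1)}\Big).$$
*Then $\Phi/4\le\iota(n,N,\ell,d)\le81\,\Phi$. The upper bound holds for arbitrary capacities, and the lower bound already holds for unit capacities.*

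The proof is completed in Section 3.3.

### 3.1. The Difference Aggregation for Arbitrary Capacities

We first show that the matrix of [4, Theorem 3.2] needs neither of its two hypotheses. The proof follows their plan of fixing the integer variables. Instead of deleting occupied windows, it keeps track of their remaining capacities.

**Proposition 3.2.** *For every classic instance, the forms $z^s_{ij}=x_{ij}-y^s_{ij}$, with $s=1,\dots,N$ and $(i,j)\in E_0\cup E_s$, are the rows of an exact matrix.*

*Proof.* Fix an integral $z$ for which the fiber $\mathcal P_z$, consisting of the points of $\mathcal P$ with these differences, is nonempty. It suffices to show that $\mathcal P_z$ is integral. The left-hand sides of (3) depend only on $z$, so (3) can be dropped from its description.

Let $I'$ be the set of aircraft with $z^s_i=0$ for all $s$. For $i\notin I'$, some $z^s_i$ is a nonzero integral vector with sum zero. It has an entry $z^s_{ij}\ge1$, which forces $x_i=\mathbf e_j$. Hence all variables of aircraft $i$ are constant and integral on $\mathcal P_z$.

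For $i\in I'$, we have $y^s_i=x_i$ for all $s$, and only edges in $E_0\cap\dots\cap E_N$ can be used. The remaining constraints are
$$x_i\ge0,\quad x_i(J)=1\quad(i\in I'),\qquad \sum_{i\in I'}x_{ij}\le\min_{0\le s\le N}\Big(b^s_j-\sum_{i\notin I'}y^s_{ij}\Big)\quad(j\in J).$$
They describe a bipartite $b$-matching polytope with integral right-hand sides. □

### 3.2. Sharing Integrality Constraints among Scenarios

The matrix of Proposition 3.2 has up to $nN\ell$ rows. We now construct matrices with asymptotically fewer rows.

**Theorem 3.3.** *Consider an instance with span $\ell\ge2$, reach $d$ and arbitrary capacities. For each of the following bounds, there is a $0/1$ matrix $W$ with at most that many rows such that every $v\in\mathcal P$ with $Wv$ integral is itself integral:*

*a)* $\ nN\Big(\log(d+2)+20+81\,\dfrac{\log\ell}{\log(N+1)}\Big)$,

*b)* $\ n\Big(\lceil\log\ell\rceil+N\lceil\log(2d+1)\rceil+2\big(\sqrt N+\ell^{3/2}\big)^2\Big)$.

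*In particular, $W$ is exact.*

The construction treats each aircraft separately. We therefore fix one aircraft, omit its index, and number its windows $0,\dots,\ell-1$.

Two elementary facts will be used. First, let the windows carry labels in $\{0,\dots,m-1\}$. For each of the $\lceil\log m\rceil$ binary digits, take the form $y^s(Z)$, where $Z$ consists of the windows whose label has this digit equal to one. We call these forms the *bit rows* of the labeling; they are the logarithmic encoding [5]. If they are integral, each equals $0$ or $1$, so the label is constant on the support of $y^s$.

Second, at every point of $\mathcal P$ with $x=\mathbf e_j$,
$$y^s(\{h:h<j-d\})<1\quad\text{and}\quad y^s(\{h:h>j+d\})<1. \tag{4}$$
Otherwise, $(x,y^s)$ would be a convex combination of pairs that all violate the same resource inequality.

By (4), the two masses vanish as soon as they are integral. The difficulty is that the relevant sets depend on $j$, whereas $W$ must be chosen in advance. The next lemma provides for $K$ possible choices at once and uses only $O(N)$ rows if $K^3\le N$. Its use of strict convexity is in the spirit of Behrend's construction [12].

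**Lemma 3.4.** *Let $K\ge2$. For each $c\in\{0,\dots,K-1\}$ and each nonempty $\Sigma\subseteq\{1,\dots,N\}$, one can select a scenario $s(c,\Sigma)\in\Sigma$ so that the following holds. For any sets of windows $Z_0,\dots,Z_{K-1}$, there are at most*
$$\rho(K)=\min\big\{KN,\ (\sqrt N+K^{3/2})^2\big\}$$
*linear forms with $0/1$ coefficients, independent of $c$ and $\Sigma$, with this property: if all forms are integral, and $y^{s'}(Z_{c'})$ is integral for all $s'\in\{1,\dots,N\}\setminus\Sigma$ and all $c'$, then $y^{s(c,\Sigma)}(Z_c)$ is integral.*

*Proof.* Put $a=\lceil\sqrt{N/K}\rceil$. Give the scenarios distinct positions
$$p_s\in\{0,\dots,a-1\}\times\{0,\dots,\lceil N/a\rceil-1\},$$
and let $q_c=(c,c^2)$. For $u\in\mathbb Z^2$, define
$$g_u=\sum_{(s,c):\ p_s+q_c=u}y^s(Z_c).$$
Each scenario occurs at most once in $g_u$, so the coefficients are $0$ or $1$. The number of nonempty sums is at most $KN$. It is also at most
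$$(a+K-1)\big(\lceil N/a\rceil+(K-1)^2\big)\le\big(\sqrt{N/K}+K\big)\big(\sqrt{NK}+K^2\big)=\big(\sqrt N+K^{3/2}\big)^2.$$

The linear function $\varphi_c(u)=u_2-2cu_1$ satisfies $\varphi_c(q_{c'})-\varphi_c(q_c)=(c'-c)^2$. Let $s=s(c,\Sigma)$ be the smallest index that minimizes $\varphi_c(p_s)$ over $\Sigma$, and put $u=p_s+q_c$. One term of $g_u$ is $y^s(Z_c)$. Any other term, indexed by $(s',c')$, has $c'\ne c$ because the positions are distinct. Hence
$$\varphi_c(p_{s'})=\varphi_c(p_s)-(c'-c)^2<\varphi_c(p_s).$$
Thus $s'\notin\Sigma$, and this term is integral. Since $g_u$ is integral, so is $y^s(Z_c)$. □

*Proof of Theorem 3.3.* We begin with the simpler part b). Use the following rows:

1. the bit rows of $x$ for the label $h$;
2. for every $s\ge1$, the bit rows of $y^s$ for the label $h\bmod(2d+1)$;
3. the forms of Lemma 3.4 with $K=\ell$, once for $Z_c=\{h:h<c-d\}$ and once for $Z_c=\{h:h>c+d\}$.

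Their number, summed over all aircraft, satisfies the bound in b).

Suppose that all rows are integral at a point of $\mathcal P$. Then $x=\mathbf e_j$ for some $j$. Let $\Sigma$ be the set of scenarios for which $y^s$ is not a unit vector, and assume $\Sigma\ne\emptyset$. By Lemma 3.4, both masses in (4) are integral for $s=s(j,\Sigma)$, so both vanish. The support of $y^s$ thus lies in $\{j-d,\dots,j+d\}$. It also lies in one residue class modulo $2d+1$. Hence $y^s$ is a unit vector, a contradiction.

For a), we locate the support one digit at a time. Put
$$L=4d+2,\qquad K=\max\{2,\lfloor N^{1/3}\rfloor\},\qquad T=\lceil\log\ell/\log K\rceil.$$
For $\theta\in\{0,2d+1\}$ and $h\in\mathbb Z$, let $\beta_\theta(h)=\lfloor(h+\theta)/L\rfloor$. For every window $h$, we have $0\le\beta_\theta(h)<\ell\le K^T$. Write this number with $T$ digits in base $K$, most significant first. Let $Z^{<}_{\theta,t,c}$ and $Z^{>}_{\theta,t,c}$ be the sets of windows whose $t$-th digit is smaller and larger than $c$, respectively. Use the following rows:

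1. the bit rows of $x$ for the label $h$;
2. for every $s\ge1$, the bit rows of $y^s$ for the label $h\bmod L$;
3. for every $\theta$ and $t$, the forms of Lemma 3.4, once for $(Z^<_{\theta,t,c})_c$ and once for $(Z^>_{\theta,t,c})_c$.

Again suppose that all rows are integral at a point of $\mathcal P$, so that $x=\mathbf e_j$. The function $\beta_0$ jumps only at even multiples of $2d+1$, and $\beta_{2d+1}$ only at odd multiples. The $2d$ integers $j-d+1,\dots,j+d$ contain at most one multiple of $2d+1$. We can therefore fix $\theta$ such that $\beta_\theta$ is constant on $\{j-d,\dots,j+d\}$.

Let $c_1,\dots,c_T$ be the digits of $\beta_\theta(j)$. Let $Y_t$ be the set of windows $h$ for which $\beta_\theta(h)$ begins with $c_1,\dots,c_t$. We show by induction on $t$ that every $y^s$ is supported on $Y_t$. This is trivial for $t=0$.

Assume the claim for $t-1$, and suppose that the set $\Sigma$ of scenarios not supported on $Y_t$ is nonempty. For $s'\notin\Sigma$, the $t$-th digit is constant on the support of $y^{s'}$. Hence $y^{s'}(Z^<_{\theta,t,c})$ and $y^{s'}(Z^>_{\theta,t,c})$ are integral for every $c$. Apply Lemma 3.4 to both families. For the same scenario $s=s(c_t,\Sigma)$, it gives
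$$y^s(Z^<_{\theta,t,c_t})\in\mathbb Z\quad\text{and}\quad y^s(Z^>_{\theta,t,c_t})\in\mathbb Z.$$
A window $h\in Y_{t-1}\cap Z^<_{\theta,t,c_t}$ satisfies $\beta_\theta(h)<\beta_\theta(j)=\beta_\theta(j-d)$, and hence $h<j-d$. By the induction hypothesis and (4), the first mass is smaller than one, so it is zero. The second vanishes in the same way. Thus $y^s$ is supported on $Y_t$, contradicting $s\in\Sigma$.

The set $Y_T$ consists of at most $L$ consecutive windows. By the second group of rows, every $y^s$ is therefore a unit vector.

It remains to count. Since $K=2$ or $K^3\le N$, we have $\rho(K)\le4N$. Each aircraft thus contributes at most
$$\lceil\log\ell\rceil+N\lceil\log L\rceil+16NT$$
rows. Put $\lambda=\log\ell/\log(N+1)$. From $\log(N+1)\le N$, we get $\lceil\log\ell\rceil\le N(1+\lambda)$. Further, $\lceil\log L\rceil\le\log(d+2)+3$. Finally, $N+1\le(K+1)^3\le K^5$ gives $T\le1+5\lambda$. Adding these estimates proves a). □

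### 3.3. Lower Bounds

The following bounds apply to all exact matrices, including those that mix different aircraft or have large entries.

**Theorem 3.5.** *Let $n,N\ge1$, $d\ge0$ and $\ell\ge2d+3$. Among the instances with $n$ aircraft, $N$ scenarios, span $\ell$ and unit capacities, there are*

*a) a classic instance with all $d^s_i=d$ and $\iota(\mathcal P)\ge nN\log(d+2)$;*

*b) a classic instance with all $d^s_i=0$ and $\iota(\mathcal P)\ge n\log\lceil\ell/2\rceil$;*

*c) an instance of reach $0$ with $\iota(\mathcal P)\ge n(N+1)\log\ell\,/\log(3(N+1))$.*

The proof starts from a parity argument, as in the midpoint lemma of Lubin et al. [13]. Part c) also needs the bound for multicolored sum-free sets that comes from the work of Croot, Lev and Pach, Ellenberg and Gijswijt, Blasiak et al., and Tao. We use the case of $\mathbb Z_2^k$ in Lovász and Sauermann [14, Theorem 1.2].

**Lemma 3.6** ([14]). *Let $r\ge3$, let $A$ be a finite set, and let $u_1,\dots,u_r:A\to\mathbb Z_2^k$ satisfy*
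$$u_1(a^1)+\dots+u_r(a^r)=0\iff a^1=\dots=a^r.$$
*Then $|A|\le\big((1+\eta)\,\eta^{-1/r}\big)^k$ for every $0<\eta<1$.*

*Proof of Theorem 3.5.* Give each aircraft its own $\ell$ consecutive windows, feasible in all of $E_0,\dots,E_N$ and numbered locally $0,\dots,\ell-1$. The unit capacities are then redundant. Let $W$ be an exact matrix with $k$ rows, and let $w^s_{ih}$ be its column for $y^s_{ih}$.

Two arrays $a,a'\in\{0,\dots,\ell-1\}^{I\times\{1,\dots,N\}}$ *collide* if
$$\sum_{i,s}w^s_{i,a_{is}}\equiv\sum_{i,s}w^s_{i,a'_{is}}\pmod 2.$$
For such arrays and any windows $j_i$, define a point $v$ by
$$x_i=\mathbf e_{j_i},\qquad y^s_i=\begin{cases}\frac12(\mathbf e_{a_{is}}+\mathbf e_{a'_{is}})&\text{if }a_{is}\ne a'_{is},\\[2pt] \mathbf e_{j_i}&\text{otherwise.}\end{cases} \tag{5}$$
The congruence implies that $Wv$ is integral. If $v\in\mathcal P$, exactness makes $v$ a convex combination of integral points of $\mathcal P$. All of these have $x_i=\mathbf e_{j_i}$. In an instance of reach $d'$, we conclude that
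$$v\in\mathcal P\quad\Longrightarrow\quad\operatorname{supp}y^s_i\subseteq\{j_i-d',\dots,j_i+d'\}\ \text{ for all }i,s. \tag{6}$$

a) Suppose that $2^k<(d+2)^{nN}$. Then two distinct arrays with entries in $\{0,2,\dots,2d+2\}$ collide. For an aircraft on which they agree, put $j_i=0$. For any other aircraft $i$, consider the integers
$$\mu_{is}=\tfrac12(a_{is}+a'_{is})\in\{1,\dots,2d+1\}$$
over those $s$ with $a_{is}\ne a'_{is}$. Let $\mu^-$ and $\mu^+$ be their minimum and maximum. Put $j_i=\mu^+-d$ if $\mu^+\ge d$, and $j_i=\mu^-+d$ otherwise. In both cases, $0\le j_i\le2d+2\le\ell-1$.

Since $\mu^+-\mu^-\le2d$, all these $s$ satisfy $|\mu_{is}-j_i|\le d$. Hence the point (5) satisfies (3). Equality holds for at least one $s$, and then one of $a_{is},a'_{is}$ has distance more than $d$ from $j_i$. This contradicts (6).

b) Suppose that $2^k<\lceil\ell/2\rceil^n$. Among the arrays with even entries for $s=1$ and zero entries for $s>1$, two distinct ones collide. With $j_i=(a_{i1}+a'_{i1})/2$, the point (5) lies in $\mathcal P$ and violates (6) for $d'=0$.

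c) Use the resource inequalities
$$\sum_h3^{\ell-h}x_{ih}\le2\sum_h3^{\ell-h}y^s_{ih},\qquad \sum_h3^{h}x_{ih}\le2\sum_h3^{h}y^s_{ih}. \tag{7}$$
The pair $(\mathbf e_j,\mathbf e_h)$ violates the first if $h>j$ and the second if $h<j$. So the instance has reach $0$.

Let $A=\{0,\dots,\ell-1\}^I$. For $a\in A$, define vectors in $\mathbb Z_2^k$ by
$$u_s(a)=\sum_{i\in I}w^s_{i,a_i}\bmod 2\quad(s=1,\dots,N),\qquad u_{N+1}(a)=\sum_{s=1}^Nu_s(a).$$
The equation
$$u_1(a^1)+\dots+u_N(a^N)+u_{N+1}(a)=0$$
says that the arrays $(a^1,\dots,a^N)$ and $(a,\dots,a)$ collide. It clearly holds if $a^s=a$ for all $s$. Conversely, suppose it holds, and choose $j_i=a_i$ in (5). Then $x_i\le2y^s_i$ componentwise, so (7) is satisfied. By (6), $a^s=a$ for all $s$.

For $N\ge2$, Lemma 3.6 applies with $r=N+1$ and $\eta=1/r$. Raising its conclusion to the power $r$ and using $(1+1/r)^r\le3$ gives
$$\ell^{\,n(N+1)}\le\big(3(N+1)\big)^k.$$
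For $N=1$, the map $u_1$ is injective. Hence $\ell^{2n}\le4^k$, and the same inequality holds. Taking logarithms proves c). □

*Proof of Theorem 3.1.* Since $\log(d+2)\ge1$, Theorem 3.3 a) gives the upper bound. An instance of reach $0$ also has reach $d$, and $\log(3(N+1))\le3\log(N+1)$. Parts a) and c) of Theorem 3.5 therefore yield
$$\iota(n,N,\ell,d)\ge nN\max\Big\{\log(d+2),\ \frac{\log\ell}{3\log(N+1)}\Big\}\ge\frac\Phi4.\qquad\square$$

The inequalities (7) are not of the form (3). For classic instances, Theorem 3.3 and parts a) and b) of Theorem 3.5 give the following.

**Corollary 3.7.** *Let $\ell\ge2d+3$, and let $\iota_{\rm cl}$ be the largest integrality number of a classic instance with $n$ aircraft, $N$ scenarios, span $\ell$ and all $d^s_i\le d$.*

*a) If $N$ is bounded, then $\iota_{\rm cl}=\Theta(n\log\ell)$.*

*b) If $\log\ell=O\big(\log(d+2)\log(N+1)\big)$, then $\iota_{\rm cl}=\Theta(nN\log(d+2))$. This includes the case $\max\{N,d\}\ge\ell^\varepsilon$ for a fixed $\varepsilon>0$.*

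*c) If $N/\ell^3\to\infty$, then*
$$\log(d+2)\le\frac{\iota_{\rm cl}}{nN}\le\lceil\log(2d+1)\rceil+2+o(1).$$

For the value $d=5$ used in the experiments of [4], part c) gives $6+o(1)$ integrality constraints per aircraft and scenario as $N\to\infty$, for every fixed span.

## Conclusions

We have determined, up to a constant factor, the worst-case integrality number of two-stage assignment problems with reach $d$ and span $\ell\ge2d+3$. When there are many scenarios, the number of integrality constraints per aircraft and scenario is governed by the permitted rescheduling distance rather than by the number of windows. For 3-connected bipartite graphs, we have also described all totally unimodular extensions of the incidence matrix by rows.

For the classic coefficients (3), it remains open whether (1) is the right order when both $N$ and $\log\ell/(\log(d+2)\log(N+1))$ tend to infinity. The constants in Theorem 3.3 have not been optimized, and we have not tested whether the shared constraints shorten solver running times.
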